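\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\vp}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\bf Partial Regularity of Optimal Actuator Densities for Degenerate Parabolic Equations and Its Application}
\author{Claude}
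\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the relaxed problem of designing an actuator of prescribed volume that minimizes the $L^2$ cost of null control for a parabolic equation in a bounded domain. The diffusion matrix is smooth and positive definite in the interior. It may degenerate at the boundary, provided that the operator is nonnegative and self-adjoint with compact resolvent. The criterion is either the worst-case cost or the cost of one initial state that vanishes on no ball. We prove that every optimal density is positive and of class $C^\infty$ on a dense open set. This set contains almost every point at which the density lies strictly between $0$ and $1$, and on it the optimal adjoint state is smooth up to the terminal time. The result holds in every dimension, for every control time and every volume fraction. As an application, we show that the worst-case optimal densities converge strongly to a constant as the control time tends to zero. In dimensions one and two their singularities then leave every compact set, and the convergence is locally uniform.
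\end{abstract}

\section{Introduction}

Parabolic equations whose diffusion vanishes on the boundary have a well developed control theory; see \cite{Alabau,CMV}. In \cite{GYZ}, Guo, Yang and Zhong brought shape design into this theory. They vary the domain of the equation, and in this way obtain a Carleman estimate and null controllability for the diffusion $x^\alpha$, $0<\alpha<1$. The other shape that enters a control problem is that of the control region, and its optimal design is the subject of this paper.

Let $\Om\subset\R^N$ $(N\ge1)$ be a bounded connected open set. Let $A\in C^\infty(\Om;\R^{N\times N})$ be symmetric and positive definite at each point of $\Om$, and write $L=\Div(A\nabla\,\cdot)$. Throughout the paper we assume that
\begin{equation}\label{H}
\cA \text{ is a nonnegative self-adjoint extension of } -L|_{C_0^\infty(\Om)} \text{ in } L^2(\Om), \text{ with compact resolvent.}
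\end{equation}
Nothing else is required of $\partial\Om$, of the boundary condition, or of the behavior of $A$ near $\partial\Om$. Examples are the Dirichlet Laplacian on any bounded domain, and the Friedrichs extension of $-\partial_x(x^\alpha\partial_x)$ on $(0,1)$ for $0<\alpha<2$.

Given $T>0$ and a volume fraction $m\in(0,1)$, we consider
\begin{equation}\label{eq}
\begin{cases}
\partial_tz+\cA z=\sqrt a\,f &\text{in } Q=\Om\times(0,T),\\
z(0)=z_0 &\text{in }\Om,
\end{cases}
\qquad a\in\cU=\Big\{0\le a\le1,\ \int_\Om a=m|\Om|\Big\}.
\end{equation}
The choice $a=\chi_\omega$ is a classical actuator, and $\cU$ is the weak-star closure of these choices. Put
\begin{equation}\label{Lambda}
\Lambda(a)=\inf\Big\{\iint_Qa\,|e^{-\tau\cA}g|^2\,dx\,d\tau:\ g\in L^2(\Om),\ \|\Pi e^{-T\cA}g\|_{L^2(\Om)}=1\Big\},\qquad \Lambda^*=\sup_{\cU}\Lambda ,
\end{equation}
where $\Pi$ is one of the following two projections.
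\begin{itemize}
\item[(W)] $\Pi=I$. Then $\Lambda(a)$ is the observability constant. By duality, $\Lambda(a)^{-1/2}$ is the worst-case $L^2(Q)$ cost of steering a unit initial state to $z(T)=0$.
\item[(S)] $\Pi$ is the orthogonal projection onto a fixed unit vector $z_0$, and there is no ball on which $z_0=0$ a.e. Then $\Lambda(a)^{-1/2}$ is the cost of steering this state to zero.
\end{itemize}
A maximizer of $\Lambda$ in $\cU$ is called an \emph{optimal density}.

The existence of relaxed optimal actuators, and their description as equilibria of a zero-sum game, were studied in \cite{GY,GXY,YZ}, and for degenerate equations in \cite{LWY}. The computations of M\"unch and Periago \cite{MP} suggest that intermediate values of the density do occur. Privat, Tr\'elat and Zuazua \cite{PTZ} replaced (W) by a randomized criterion, and for that criterion found a unique optimal set, which is semi-analytic. Mazari-Fouquer, Privat and Tr\'elat \cite{MPT} studied (W) itself in asymptotic regimes of $T$. They note that the problem is unsolved, down to the existence of an optimal set and the equality of the classical and relaxed values.

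We know of no regularity theorem for the optimal densities of \eqref{Lambda}, even for the one-dimensional heat equation. The usual argument in optimal design starts from the regularity of the switching function. Here that function is $\int_0^T|\vp|^2d\tau$, where $\vp$ is the adjoint state of an exact null control problem. Such adjoint states can be extremely singular at the terminal time \cite{MiZ,MuZ}.

We prove that every optimal density is smooth and positive on a dense open set, which contains almost all of $\{0<a<1\}$. On this set the adjoint state has no terminal singularity (Theorem \ref{T1}). For the criterion (W) and $T\to0$, we then show that the optimal densities converge in $L^1$ to $m$. If $N\le2$, they are eventually smooth on any given compact set and converge uniformly there (Theorem \ref{T2}).

The general scheme, a Caccioppoli inequality followed by decay of an excess, comes from partial regularity theory in the calculus of variations \cite{Evans,Giaquinta}. Vector-valued multipliers like ours are familiar in eigenvalue optimization \cite{Nadirashvili}. The main new estimate is a Caccioppoli inequality that does not depend on the upper bound for the density. We obtain it by redistributing the actuator with the heat kernel. Its uniformity allows us to blow up in regions where the density is arbitrarily small.

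Section \ref{S2} introduces the solution spaces and the optimality system. Section \ref{S3} proves the regularity theorem. Section \ref{S4} applies it to short control times and to classical actuators, and Section \ref{S5} lists what remains open.

\section{Solution spaces}\label{S2}

\subsection{Adjoint states}

We use the reversed time $\tau=T-t$, so that $\tau=0$ is the terminal time of \eqref{eq}. Let $\cH$ be the closure in $L^2(Q)$ of $\{e^{-\tau\cA}g:g\in L^2(\Om)\}$. An element $\psi\in\cH$ satisfies $\psi(\tau+s)=e^{-s\cA}\psi(\tau)$ and $\|\psi(\tau)\|_{L^2(\Om)}\le\tau^{-1/2}\|\psi\|_{\cH}$. It is smooth in $\Om\times(0,T]$. By \eqref{H}, the map $\psi\mapsto\psi(T)$ is compact. The infimum in \eqref{Lambda} may be taken over $\cH$.

\begin{lemma}\label{zero}
If $0\ne\psi\in\cH$, then $\psi(T)\neq0$ a.e.\ in $\Om$.
\end{lemma}

\begin{proof}
The function $U(s)=\cosh(s\sqrt{\cA})\psi(T)$ solves $U_{ss}+LU=0$ in $\Om\times\R$. At a density point $x$ of its zero set, the smooth function $\psi(T)$ vanishes to infinite order. By the equation and evenness in $s$, so does $U$ at $(x,0)$. The strong unique continuation theorem \cite{Aronszajn} gives $U=0$, hence $\psi=0$.
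\end{proof}

All local arguments take place in a fixed compact subset of $\Om$. They involve matrices $A(x_0+rx)$ with $r$ small, which are uniformly elliptic and bounded in every $C^k$. We restrict such a matrix to a ball and extend it to a flat torus with bounds of the same kind. We denote by $P_t=e^{tL}$ the resulting semigroup. Its kernel $p_t$ is symmetric and Markovian, has two-sided Gaussian bounds, and its derivatives have Gaussian upper bounds.

Besides interior parabolic estimates, we often use the following consequence of Duhamel's formula. Suppose that $\psi_\tau=L\psi$ in a cylinder and that $\zeta(x)$ is a cutoff. Then, in the interior of $\{\zeta=1\}$,
\begin{equation}\label{loc}
\psi(s)-P_{s-s'}(\zeta\psi(s'))\quad\text{is smooth for $s\ge s'$ and vanishes to infinite order at } s=s'.
\end{equation}
Its derivatives are bounded by $\|\psi\|_{L^1}$ times a power of the inverse distance to $\supp\nabla\zeta$. These facts also hold for functions with values in $\ell^2$.

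\subsection{The optimality system}

\begin{lemma}\label{opt}
Optimal densities exist and $\Lambda^*>0$. There is $\vp=(\vp_i)\in L^2(Q;\ell^2)$, with $\vp_i\in\cH$ and $\|\Pi\vp(T)\|=1$, such that the following holds for every optimal density $a$. Put $\Phi=\int_0^T|\vp|^2d\tau$. Then, for some $c>0$,
\begin{equation}\label{bath}
a=1\ \text{ a.e.\ on }\{\Phi>c\},\qquad a=0\ \text{ a.e.\ on }\{\Phi<c\},\qquad \int_\Om a\Phi=\Lambda^*.
\end{equation}
Moreover, the function
\begin{equation}\label{y}
y(\tau)=\int_\tau^Te^{-(s-\tau)\cA}(a\vp(s))\,ds-\Lambda^*e^{-(T-\tau)\cA}\Pi\vp(T)
\end{equation}
satisfies $y_\tau+Ly=-a\vp$ and $y(0)=0$.
\end{lemma}

\begin{proof}
The functional $\Lambda$ is concave and weak-star upper semicontinuous, and $\Lambda(m)\ge mT$. This gives the first assertion.

Let $\Gamma_a$ and $C_T$ be the operators on $\cH$ with quadratic forms $\iint a\psi^2$ and $\|\Pi\psi(T)\|^2$. Let $\mathcal S$ be the convex set of nonnegative trace class operators $\varrho$ with $\Tr(C_T\varrho)=1$. Then $\Lambda(a)=\inf_{\mathcal S}\Tr(\Gamma_a\varrho)$. Since $\cU$ is compact, the minimax theorem \cite{Sion} gives
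\[
\Lambda^*=\inf_{\varrho\in\mathcal S}\ \max_{a\in\cU}\Tr(\Gamma_a\varrho).
\]
The maximum on the right is at least $m\Tr\varrho$, and is weak-star lower semicontinuous in $\varrho\geq0$. As $C_T$ is compact, the infimum is attained, say at $\varrho=\sum\vp_i\otimes\vp_i$.

For any optimal $a$, the pair $(a,\varrho)$ is a saddle point. Thus $a$ maximizes $\int a\Phi$ over $\cU$, which gives \eqref{bath}. We have $c>0$ because $\Phi>0$ a.e.\ and $m<1$. Finally, $\Gamma_a-\Lambda^*C_T\geq0$ has zero trace against $\varrho$, so it annihilates every $\vp_i$. This is the identity $y(0)=0$.
\end{proof}

In case (S), each nonzero component of $y(T-t)$ is a multiple of the optimal trajectory. The minimal norm null control is then a multiple of $\sqrt a\,\vp_i(T-t)$.

The next lemma is a quasi-analyticity statement, in the spirit of Watson's uniqueness theorem for asymptotic series.

\begin{lemma}\label{gap}
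Let $L$ be elliptic with smooth coefficients in a ball $B$. Let $u$ be holomorphic from $\{\operatorname{Re}\tau>0,\ |\tau|<4\delta\}$ to $L^1(B)$, with $\|u(\tau)\|\le C(\operatorname{Re}\tau)^{-q}$ for some $q$. If $u_\tau+Lu=0$, and $u(\tau)\to0$ in distributions as $\tau\downarrow0$, then $u=0$.
\end{lemma}

\begin{proof}
Let $B'\Subset B''\Subset B$, and take $\zeta\in C_0^\infty(B)$ with $\zeta=1$ on $B''$. By Cauchy's estimates and elliptic regularity, the bound on $u$ holds in $H^1$ near $\supp\zeta$ for $|\tau|<3\delta$, with a larger $q$. For $|\tau|<\delta$,
\[
\zeta u(\tau)=P_\delta(\zeta u(\tau+\delta))-\int_0^\delta P_s[L,\zeta]u(\tau+s)\,ds .
\]
The Gaussian bounds for complex times \cite{Davies} and Cauchy's formula give
\[
\|L^kP_sg\|_{L^2(B')}\le C^{k+1}k!\,s^{-k}e^{-1/(Cs)}\|g\|_{L^2}\qquad\text{if } g=0\text{ on }B''.
\]
Since $\partial_\tau^ku=(-L)^ku$, we obtain $\|\partial_\tau^ku(\tau)\|_{L^2(B')}\le C^{k+1}(k!)^2$, uniformly in the half-disc of radius $\delta$.

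All these derivatives tend to zero at $\tau=0$. Taylor's formula therefore yields
\[
\|u(\tau)\|_{L^2(B')}\le\inf_kC^{k+1}k!\,|\tau|^k\le C'e^{-1/(C'|\tau|)}.
\]
Thus $u(1/w)$ is holomorphic and $O(e^{-|w|/C'})$ in a half-plane. By the Phragm\'en--Lindel\"of principle it vanishes.
\end{proof}

\begin{corollary}\label{full}
There is no ball on which an optimal density vanishes a.e.
\end{corollary}

\begin{proof}
In \eqref{y}, integrate along the segment from $\tau$ to $T$. This extends $y$ holomorphically to $0<\operatorname{Re}\tau<T$, with $\|y(\tau)\|\le C(\operatorname{Re}\tau)^{-1/2}$ for bounded $\tau$. If $a=0$ on a ball, Lemma \ref{gap} gives $y=0$ there, and hence $\Pi\vp(T)=0$ there. This contradicts Lemma \ref{zero} in case (W), and the assumption on $z_0$ in case (S).
\end{proof}

\section{Regularity}\label{S3}

\begin{theorem}\label{T1}
Assume \eqref{H}, and let $T>0$ and $0<m<1$. Let $a$ be an optimal density for {\rm(W)} or {\rm(S)}, and let $\vp$ be as in Lemma \ref{opt}. After a change of $a$ on a null set, there are disjoint open sets $\cG\neq\emptyset$ and $\cB$ with the following properties.
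\begin{itemize}
\item[(i)] On $\cG$, the density $a$ is of class $C^\infty$ and $0<a<1$. On $\cB$, $a=1$.
\item[(ii)] The adjoint state $\vp$ is of class $C^\infty$ on $(\cG\cup\cB)\times[0,T]$. In case {\rm(S)}, so is the minimal norm null control.
\item[(iii)] The set $\Sigma=\Om\setminus(\cG\cup\cB)$ is nowhere dense, and $a\in\{0,1\}$ a.e.\ on $\Sigma$.
\item[(iv)] At almost every $x$ with $a(x)=0$, one has $\int_{B_r(x)}a=O(r^k)$ as $r\to0$, for every $k$.
\end{itemize}
\end{theorem}

The proof is local. We write $Q_r(x)=B_r(x)\times(0,r^2)$ and $Q_r=Q_r(0)$.

\begin{definition}
A \emph{local solution} in $Q_R$ consists of a number $M>0$, a measurable function $a:B_R\to[0,M]$, functions $\vp,y\in L^2(Q_R;\ell^2)$, and a real function $G$. We require that $\vp$ and $G$ be smooth for $0<\tau\le R^2$, and that
\begin{equation}\label{sys}
\begin{cases}
\vp_\tau=L\vp,\qquad G_\tau=|\vp|^2,\qquad y_\tau+Ly=-a\vp,\qquad y(0)=0,\\
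G(0)\ge0\ \text{ a.e.\ on }\{a<M\},\qquad G(0)\le0\ \text{ a.e.\ on }\{a>0\}.
\end{cases}
\end{equation}
A point is \emph{regular} if, in some neighborhood of it, $a$ is smooth, $0<a<M$, and $\vp$ is smooth up to $\tau=0$.
\end{definition}

The condition $y(0)=0$ means that the equation for $y$ remains valid across $\tau=0$ when $y$ and $\vp$ are extended by zero. The function $S=G_\tau-LG$ satisfies
\begin{equation}\label{S}
S_\tau=-2A\nabla\vp\cdot\nabla\vp .
\end{equation}
An optimal density gives a local solution with $M=1$ and $G(\tau)=c-\int_\tau^T|\vp|^2$. For this solution, $S\ge S(T)=|\vp(T)|^2$.

The \emph{rescaling with parameters $(x_0,r,b,\nu)$} is the change of variables $(x,\tau)\mapsto(x_0+rx,r^2\tau)$, followed by
\[
(M,\ a,\ \vp,\ y,\ G)\longmapsto\Big(\frac Mb,\ \frac ab,\ \frac\vp\nu,\ \frac y{r^2b\nu},\ \frac G{r^2\nu^2}\Big).
\]
It preserves \eqref{sys} and replaces $S$ by $S/\nu^2$. The model solution is $a=1$, $\vp=v$, $y=-\tau v$, $G=\tau|v|^2$, where $v\in\ell^2$ is constant. We measure the distance to it by the \emph{excess}
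\[
\cE(v)^2=\iint_{Q_1}(1+a)|\vp-v|^2+\|y+\tau v\|_{L^1(Q_1)}^2+\big\|G(1)-|v|^2\big\|_{C^4(B_1)}^2 .
\]
In the next two subsections we abbreviate
\[
\vp'=\vp-v,\qquad y'=y+\tau v,\qquad g=G(1)-|v|^2,\qquad \beta=a-1,\qquad Z(\tau)=\int_\tau^1\vp'(s)\,ds .
\]
Then
\begin{equation}\label{yprime}
y'_\tau+Ly'=-u,\qquad u:=a\vp-v=\beta v+a\vp' .
\end{equation}

\subsection{Estimation}

\begin{lemma}\label{cacc}
Consider a local solution in $Q_1$ with $|v|\le1$ and $\cE(v)\le\e$. Suppose that
\begin{equation}\label{weak}
\int_{B_{7/8}}a\le C_0,\qquad \Big|\int\beta\xi\Big|\le C_0\e\|\xi\|_{C^2}\quad\text{for }\xi\in C_0^2(B_{7/8}).
\end{equation}
Define
\[
W_\rho(r)=\int_{B_\rho}a(x)\int_0^{r^2}\Big(|\vp'(x,\tau)|^2+r^{-N}\int_{B_r(x)}|\vp'(z,\tau)|^2dz\Big)d\tau\,dx .
\]
Then, with $C$ independent of $M$,
\begin{equation}\label{caccest}
\int_0^1\!\!\int_{B_{2/3}}a|\nabla\vp|^2\le C\e^2,\qquad W_{2/3}(r)\le Cr^{3/2}\e^2\quad(0<r\le1/60).
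\end{equation}
\end{lemma}

\begin{proof}
For $0<\sigma\le1$ and $\eta>0$ put
\[
\Xi_\rho(\sigma)=\int_{B_\rho}\int_{B_\rho}p_\sigma(x,z)a(x)\int_0^1|\vp(x,\tau)-\vp(z,\tau)|^2d\tau\,dz\,dx,\qquad X(\rho)=\sup_{0<\sigma\le1}\frac{\Xi_\rho(\sigma)}{\sigma+\eta}.
\]
The quantity $X(\rho)$ is bounded, since $\Xi_\rho\le4M\e^2$.

Fix $2/3\le\rho<R\le7/8$ and let $d=(R-\rho)/5$. Choose cutoffs $\chi,\zeta,\zeta_1$ with values in $[0,1]$. They equal $1$ on $B_\rho$, $B_{\rho+2d}$, $B_{\rho+4d}$, and are supported in $B_{\rho+d}$, $B_{\rho+3d}$, $B_R$, respectively. In this proof the constants implied by $\lesssim$ and $O(\cdot)$ are at most $Cd^{-C}$. They do not depend on $M$, $\sigma$ or $\eta$.

\smallskip
{\it Step 1: $X$ controls $W$.} By \eqref{loc}, for $x\in B_{\rho+3d}$ and $\tau\le\sigma\le1/2$,
\[
\vp(x,\tau+\sigma)-\vp(x,\tau)=\int p_\sigma(x,z)\zeta_1(z)\big(\vp(z,\tau)-\vp(x,\tau)\big)dz+O(\sigma)\big(\e+|\vp'(x,\tau)|\big).
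\]
Let $I(\sigma)^2=\int_0^\sigma\int_{B_{\rho+3d}}a|\vp'|^2$. Jensen's inequality and the triangle inequality give
\[
\sqrt2\,I(\sigma)\le I(2\sigma)+O\big(\Xi_R(\sigma)^{1/2}+\sigma\e\big).
\]
Iterating, and using $I(1)\le\e$, we find
\[
I(\sigma)\lesssim(X(R)+\e^2)^{1/2}\big(\sqrt\sigma\log(2/\sigma)+\sqrt\eta\big).
\]
The lower Gaussian bound gives $W_{\rho+3d}(r)\lesssim I(r^2)^2+\Xi_R(r^2)$ for $r\le d$. Therefore
\begin{equation}\label{WX}
W_{\rho+3d}(r)\lesssim(X(R)+\e^2)(r^{3/2}+\eta),\qquad 0<r\le d .
\end{equation}

{\it Step 2: Use of optimality.} Define the symmetric operator
\[
Kh(x)=\chi(x)\int p_\sigma(x,z)\chi(z)\big(h(x)-h(z)\big)dz .
\]
Equivalently, $Kh=\chi(1-P_\sigma)(\chi h)-\chi h\,(1-P_\sigma)\chi$. It satisfies
\[
K1=0,\qquad \int Kh=0,\qquad \|Kh\|_{C^k}\lesssim\sigma\|h\|_{C^{k+2}},\qquad \|Kh\|_{H^{-2}}\lesssim\sigma\|h\|_{L^2}.
\]
By \eqref{sys}, $(a(x)-a(z))(G(x,0)-G(z,0))\le0$. Hence $\int aKG(0)\le0$. We also have $\int_0^1|\vp|^2=G(1)-G(0)$, and
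\[
2\vp\cdot K\vp-K|\vp|^2=\chi(x)\int p_\sigma(x,z)\chi(z)|\vp(x)-\vp(z)|^2dz .
\]
It follows that
\begin{equation}\label{XiJ}
\Xi_\rho(\sigma)\le2\iint a\vp\cdot K\vp-\int aKG(1)=2J-\int\beta Kg,\qquad J:=\iint\zeta u\cdot K\vp' .
\end{equation}
By \eqref{weak}, $\int\beta Kg=O(\sigma\e^2)$.

\smallskip
{\it Step 3: Use of $y(0)=0$.} Write $K\vp'=\psi+e$, where
\[
\psi(\tau)=-LP_\tau KZ(0).
\]
By \eqref{loc}, near $\supp\chi$ the function $Z(0)$ differs by a smooth function from $\int_0^1P_{s/2}(\zeta\vp'(s/2))ds$, which belongs to $H^1$. Hence $\psi$ is square integrable. Our choice of $\psi$ ensures that
\[
\int_0^1e\,d\tau=P_1KZ(0).
\]
This function is $O(\sigma\e)$ in $C^2$. Likewise, $\psi$ is $O(\sigma\e)$ in $C^2$ away from $\supp\chi\times\{0\}$.

Let $\vartheta(\tau)$ be a cutoff equal to $1$ near $0$ and to $0$ near $1$. Test \eqref{yprime} with $\zeta\vartheta\psi(\cdot+s)$, and let $s\downarrow0$. Since $y'(0)=0$ and $\psi_\tau=L\psi$,
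\[
\iint\zeta\vartheta\,u\cdot\psi=\iint y'\cdot\big(\zeta\vartheta'\psi-\vartheta[L,\zeta]\psi\big)=O(\sigma\e^2).
\]
By \eqref{weak}, both $\iint\zeta(1-\vartheta)u\cdot\psi$ and $\iint\zeta\beta v\cdot e=\int\zeta\beta v\cdot P_1KZ(0)$ are $O(\sigma\e^2)$. Thus
\begin{equation}\label{J}
J=\iint\zeta a\vp'\cdot e+O(\sigma\e^2).
\end{equation}

{\it Step 4: The commutator.} Let $h_s=P_{s/2}(\zeta\vp'(s/2))$. By \eqref{loc}, near $\supp\chi$ we have $P_\tau h_s=\vp'(\tau+s)+O(\e)$ in every $C^k$ if $\tau+s\le1$. If $\tau+s>1$, then $P_\tau h_s=O(\e)$ in every $C^k$. Consequently
\[
LP_\tau KZ(0)=\int_0^1LP_\tau Kh_s\,ds+O(\sigma\e),\qquad K\vp'(\tau)=-\int_0^1KLP_\tau h_s\,ds+O(\sigma\e).
\]
Adding these gives
\[
e(\tau)=\int_0^1[LP_\tau,K]P_{s/2}\big(\zeta\vp'(s/2)\big)ds+O(\sigma\e).
\]

We use the pseudodifferential calculus for functions of an elliptic operator \cite[Chapter XII]{Taylor}. For each $k\ge0$, the family $t^{k/2}P_t$, $0<t\le1$, is bounded in $OPS^{-k}_{1,0}$. The operators $K$ and $\sigma^{-1}K$ are bounded in $OPS^0_{1,0}$ and $OPS^2_{1,0}$. A commutator gains one order. Hence $(\tau+s)^{k/2}[LP_\tau,K]P_{s/2}$ is $O(1)$ in $OPS^{1-k}_{1,0}$ and $O(\sigma)$ in $OPS^{3-k}_{1,0}$. It follows that the kernel of $[LP_\tau,K]P_{s/2}$ is
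\[
O\big(l^{-N-1}\min(1,\sigma l^{-2})\big),\qquad l=\sqrt{\tau+s}+|x-z| .
\]

We insert this bound in \eqref{J}, and fix $r_0\le d$. The region $l>r_0$ contributes $O(\sigma r_0^{-N-3}\e^2)$. In the region $r/2<l\le r$ we have $\tau,s\le r^2$ and $|x-z|\le r$. By the Cauchy--Schwarz inequality, it contributes
\[
O\big(r\min(1,\sigma r^{-2})\,W_{\rho+3d}(r)\big).
\]
Sum over $r=2^{-i}r_0$ and use \eqref{WX}. The sum is $O\big(r_0^{1/2}(\sigma+\eta)(X(R)+\e^2)\big)$. With \eqref{XiJ}, this gives
\[
X(\rho)\le Cd^{-C}\big(r_0^{1/2}X(R)+r_0^{-N-3}\e^2\big).
\]

Take $r_0$ to be a small multiple of a power of $d$. Then $X(\rho)\le\frac12X(R)+C(R-\rho)^{-C}\e^2$. The iteration lemma \cite[Lemma 1.1]{GG} yields $X(3/4)\le C\e^2$. Letting $\eta\to0$, we get $\Xi_{3/4}(\sigma)\le C\sigma\e^2$. The first estimate in \eqref{caccest} follows as $\sigma\to0$, by Fatou's lemma and the lower Gaussian bound. The second follows from \eqref{WX} with $\rho=2/3$ and $R=3/4$.
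\end{proof}

\subsection{The case of small excess}

\begin{lemma}\label{decay}
Let $\delta>0$. There are $\theta\in(0,1/4)$ and $\e_0,C>0$ with the following property. Suppose that $M\ge1+\delta$, $|v|=1$ and $\cE(v)\le\e\le\e_0$. Then there are $b$ and $\tilde v$, with $|b-1|+|\tilde v-v|\le C\e$, such that the rescaling with parameters $(0,\theta,b,|\tilde v|)$ satisfies $\cE(\tilde v/|\tilde v|)\le\e/2$.
\end{lemma}

\begin{proof}
The notation $o(\e)$ refers to $\e\to0$ with $\theta$ and $\delta$ fixed, uniformly over all local solutions. The constants $C$ do not depend on $\theta$. The word ``weakly'' refers to a fixed negative Sobolev norm on $B_{1/3}$.

\smallskip
{\it Step 1: No concentration at $\tau=0$.} Test \eqref{yprime} with $\xi(x)v$ times a fixed bump in $\tau$. This gives
\[
\Big|\int\beta\xi\Big|\le C\e\|\xi\|_{C^2}+C\e\Big(\int a\xi^2\Big)^{1/2}.
\]
Taking for $\xi$ a cutoff equal to $1$ on $B_{7/8}$ gives the first part of \eqref{weak}, and the second part follows. So Lemma \ref{cacc} applies.

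For fixed small $r$ and $\e\le\e(r)$, \eqref{weak} gives $r^{-N}\int_{B_r(z)}a\ge1/C$ for all $z\in B_{1/2}$. Thus \eqref{caccest} implies
\begin{equation}\label{noconc}
\int_0^{r^2}\!\!\int_{B_{1/2}}(1+a)|\vp'|^2\le Cr^{3/2}\e^2\qquad\text{for }\e\le\e(r).
\end{equation}

{\it Step 2: The component of $\vp'(0)$ along $v$.} Let $h_\sigma=g-2v\cdot Z(\sigma)$. Then
\begin{equation}\label{Gh}
G(\sigma)=\sigma+h_\sigma-\int_\sigma^1|\vp'|^2,\qquad \int_{B_{1/2}}(1+a)|G(0)-h_\sigma|\le C(\sqrt\sigma\,\e+\e^2).
\end{equation}
For $0\le\xi\in C_0^2(B_{1/2})$, the sign conditions in \eqref{sys} give
\[
\int\xi(1+\beta)G(0)\le0\le\int\xi\Big(1-\frac\beta{M-1}\Big)G(0).
\]
The weight on the right lies in $[0,1+1/\delta]$. For $\sigma>0$, \eqref{weak} gives $|\int\xi\beta h_\sigma|\le C_\sigma\e^2\|\xi\|_{C^2}$. Hence
\[
\Big|\int\xi h_0\Big|\le(C\sqrt\sigma\,\e+C_\sigma\e^2)\|\xi\|_{C^2}.
\]
Since $\sigma$ is arbitrary, $h_0=o(\e)$ weakly. Applying $L$, and using $LZ(0)=\vp'(1)-\vp'(0)$, we get
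\begin{equation}\label{par}
v\cdot\vp'(0)=v\cdot\vp'(1)-\tfrac12Lg+o(\e)\quad\text{weakly}.
\end{equation}

{\it Step 3: The other components.} Take $\zeta\in C_0^\infty(B_{1/2})$ with $\zeta=1$ on $B_{2/5}$, and put
\[
E(\tau)=\int_\tau^1P_{s-\tau}(\zeta\beta\vp'(s))\,ds .
\]
The part $s-\tau<\sigma$ of this integral has $L^1$ norm at most $C\sqrt\sigma\,\e$. By \eqref{weak}, the rest is at most $C_\sigma\e^2$. Therefore $\sup_\tau\|E(\tau)\|_{L^1}=o(\e)$.

We have $(\partial_\tau+L)Z=\vp'(1)-2\vp'$. So $F=y'-\frac12Z-E$ satisfies
\[
F_\tau+LF=-\beta v-\tfrac12\vp'(1)\quad\text{in }B_{2/5}\times(0,1).
\]
The right side does not depend on $\tau$. Hence $H=-F_\tau$ solves $H_\tau+LH=0$. For this equation, $\tau=0$ is the final time. Since $\|F\|_{L^1}\le C\e$, the function $H$ is smooth on $B_{1/3}\times[0,1/2]$, and all its derivatives are $O(\e)$. From $y'(0)=0$ we obtain
\begin{equation}\label{H0}
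H(0)=\tfrac12\vp'(0)+\beta v-LE(0),\qquad y'(\tau)=-\int_0^\tau\big(H+\tfrac12\vp'\big)ds+E(\tau)-E(0).
\end{equation}
Let $\perp$ denote the component orthogonal to $v$, and set
\[
f=2H(0)^\perp+\big(v\cdot\vp'(1)-\tfrac12Lg\big)v .
\]
Then $\|f\|_{C^2(B_{1/3})}\le C\e$. By \eqref{par} and \eqref{H0}, $\vp'(0)=f+o(\e)$ weakly.

\smallskip
{\it Step 4: Decay.} Let $f_0$ and $H_0$ be the values of $f$ and $H(0)$ at $x=0$. Choose
\[
\tilde v=v+f_0,\qquad b=1+v\cdot(H_0-\tfrac12f_0).
\]
Then $H_0=\frac12f_0+(b-1)v$. By Step 3 and \eqref{loc}, there is a function $\vp^\sharp$ on $B_{1/4}\times(0,1]$ with
\[
|\vp^\sharp-f_0|\le C\e(|x|+\sqrt\tau),\qquad|\nabla^4\vp^\sharp|\le C\e\tau^{-3/2},
\]
and such that $\vp'-\vp^\sharp=o(\e)$ in $C^4$ on $\{\tau\ge\sigma\}$ for each fixed $\sigma>0$. For small $\e$ we have $\int_{B_\theta}a\le C\theta^N$. Using \eqref{noconc} for small times, and then \eqref{H0}, we find
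\[
\iint_{Q_\theta}(1+a)|\vp-\tilde v|^2\le C\theta^{N+4}\e^2+o(\e^2),\qquad\|y+\tau b\tilde v\|_{L^1(Q_\theta)}\le C\theta^{N+5}\e+o(\e).
\]

It remains to estimate $k(x)=\theta^{-2}G(\theta x,\theta^2)-|\tilde v|^2$. By \eqref{Gh},
\[
k(x)=\theta^{-2}h_{\theta^2}(\theta x)-2v\cdot f_0+o(\e)\quad\text{in }C^4(B_1).
\]
The bound on $\nabla^4\vp^\sharp$ gives $|\nabla^4k|\le C\theta\e+o(\e)$. Moreover $h_{\theta^2}=h_0+2v\cdot\int_0^{\theta^2}\vp'$. So the integral of $k$ against any fixed test function is at most $C\theta\e+o(\e)$. Finitely many such integrals determine a cubic polynomial, and therefore $\|k\|_{C^4(B_1)}\le C\theta\e+o(\e)$.

The rescaled excess is thus at most $C\theta\e+o(\e)$. We choose first $\theta$ and then $\e_0$.
\end{proof}

\begin{lemma}\label{epsreg}
For each $\delta>0$ there are $\e_1,C>0$ such that the following holds. If $M\ge1+\delta$, $|v|=1$ and $\cE(v)\le\e\le\e_1$, then every point of $B_{1/4}$ is regular, and $|a-1|\le C\e$ there.
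\end{lemma}

\begin{proof}
{\it Step 1: H\"older continuity.} For $x\in B_{1/4}$, the rescaling $(x,\frac14,1,1)$ has excess at most $C\e$, by \eqref{Gh}. We iterate Lemma \ref{decay}, with $\delta/2$ in place of $\delta$. This is allowed because the accumulated factors $b_k(x)$ are $1+O(\e)$.

These factors and the accumulated vectors converge at the rate $2^{-k}\e$. By \eqref{weak}, $b_k(x)$ differs by $O(2^{-k}\e)$ from every smooth average of $a$ at scale $\theta^k$ near $x$. Comparing neighboring centers, we see that $a$ has a H\"older continuous representative with $|a-1|\le C\e$. In the same way, and by interior estimates, $\vp$ is H\"older continuous up to $\tau=0$, with $|\vp(0)-v|\le C\e$. In particular $0<a<M$, so that $G(0)=0$ in $B_{1/4}$.

\smallskip
{\it Step 2: Higher regularity.} Suppose that $a$ and $f=\vp(0)$ belong to $C^s_{\rm loc}(B_{1/4})$. Take $0<\gamma<\min(s,1)$, with $s$ and $s+\gamma$ not integers. We show that $a,f\in C^{s+\gamma}_{\rm loc}$.

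Multiply $a$ and $f$ by a cutoff, keep the same names, and replace $\vp(\tau)$ by $P_\tau f$. By \eqref{loc} and the conditions $y(0)=0$, $G(0)=0$, the functions
\begin{equation}\label{two}
\int_0^1P_\tau(a\vp(\tau))\,d\tau\qquad\text{and}\qquad\int_0^1|\vp(\tau)|^2d\tau
\end{equation}
are smooth in the interior of the set where the cutoff equals $1$.

Fix $k$ with $2k>s+1$, and let $D_t=t^kL^kP_t$. For $h\in C^s$ we have $|D_th|\lesssim t^{s/2}$. Conversely, a bounded function with $|D_th|\lesssim t^{(s+\gamma)/2}$ on an open set is locally $C^{s+\gamma}$ there.

For $h_1,h_2\in C^s$ and $j=k+1$, we claim that
\begin{equation}\label{leib}
\big|L^jP_t(h_1h_2)-h_1L^jP_th_2-h_2L^jP_th_1\big|\lesssim t^{(s+\gamma)/2-j}.
\end{equation}
To see this, split each factor into its mollification at scale $\sqrt t$ and a remainder of size $t^{s/2}$. Terms containing a remainder are bounded by means of the Gaussian estimates and the $C^\gamma$ modulus of the other factor. For two mollified factors, expand $L^j$ by the Leibniz rule. Their derivatives of order $i$ are $O(1+t^{(s-i)/2})$, so every term in which both are differentiated obeys \eqref{leib}. In the two remaining terms, commuting $P_t$ with the undifferentiated factor gains $t^{\gamma/2}$. This proves the claim. When $h_1=h_2=\vp(\tau)$ and $\tau>t$, the Leibniz computation gives \eqref{leib} with $\tau$ in place of $t$ on the right.

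Apply $t^kL^{k+1}P_t$ to the two functions in \eqref{two}. We use \eqref{leib}, at time $t+\tau$ for the first function. We also use $\vp(\tau)=f+O(\tau^{\gamma/2})$. After integration in $\tau$, we obtain
\[
\tfrac12a\,D_tf+f\,D_ta=O(t^{(s+\gamma)/2}),\qquad f\cdot D_tf=O(t^{(s+\gamma)/2}).
\]
Both $a$ and $|f|$ are close to $1$. The scalar product of the first relation with $f$ bounds $D_ta$, and then the first relation bounds $D_tf$. Hence $a,f\in C^{s+\gamma}_{\rm loc}$. By induction they are smooth, and so is $\vp$ up to $\tau=0$.
\end{proof}

\subsection{Blow-up}

We now have to find places where the excess is small.

\begin{definition}
A \emph{blow-up sequence} is a sequence of local solutions in $Q_{R_j}$, $R_j\to\infty$, whose matrices converge in $C^\infty_{\rm loc}$ to a constant positive definite matrix. We require the following, for some numbers $\kappa_j\ge0$ and $C,q$.
\begin{itemize}
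\item[(B1)] $S_j\ge\kappa_j$, \ $\int_{B_1}a_j=1$, \ and \ $\kappa_j+\iint_{Q_1}(1+a_j)|\vp_j|^2+\|y_j\|^2_{L^1(Q_1)}=1$.
\item[(B2)] $\int_{B_R}a_j+\iint_{Q_R}\big((1+a_j)|\vp_j|^2+|y_j|\big)\le CR^q$ for $1\le R\le R_j$.
\item[(B3)] For every sufficiently large $k$, the sequence $\nabla^kG_j(1)$ is locally bounded.
\item[(B4)] $|\{a_j=M_j\}\cap B_R|\to0$ for every $R$.
\end{itemize}
\end{definition}

If $M_j\to\infty$, then (B4) follows from (B2). Given a local solution with $S\ge\kappa>0$, and a center $x$, put
\[
\alpha(r)=r^{-N}\int_{B_r(x)}a,\qquad \Psi(r)=\alpha(r)\Theta(r),
\]
where
\[
\Theta(r)=\kappa\alpha(r)^2+r^{-N-2}\iint_{Q_r(x)}\big(\alpha(r)^2+\alpha(r)a\big)|\vp|^2+\Big(r^{-N-4}\iint_{Q_r(x)}|y|\Big)^2.
\]
Note that $\Psi\ge\kappa\alpha^3$.

\begin{lemma}\label{resc}
Consider local solutions in $Q_{r_0}(x_j)$, with $S_j\ge\kappa>0$ and with $G_j(r_0^2)$ bounded in every $C^k$. Suppose that $r_j\to0$, that $\alpha_j(r_j)>0$, and that for some $q_0\geq0$
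\begin{equation}\label{record}
r^{-q_0}\Psi_j(r)\le r_j^{-q_0}\Psi_j(r_j)\qquad(r_j\le r\le r_0).
\end{equation}
Put $b_j=\alpha_j(r_j)$ and $\nu_j^2=\Theta_j(r_j)/b_j^2\ge\kappa$. Then the rescalings $(x_j,r_j,b_j,\nu_j)$ satisfy {\rm(B1)--(B3)}. The constants in {\rm(B2)} depend only on $N$ and $q_0$.
\end{lemma}

\begin{proof}
Property (B1) holds by construction, with $\kappa_j=\kappa/\nu_j^2$.

The functions $r^N\alpha$ and $r^{3N+8}\Theta$ are nondecreasing. For $1\le R\le R_j=r_0/r_j$, condition \eqref{record} therefore gives
\[
R^{-N}\le\frac{\alpha_j(Rr_j)}{\alpha_j(r_j)}\le R^{q_0+3N+8},\qquad\frac{\Theta_j(Rr_j)}{\Theta_j(r_j)}\le R^{q_0+N}.
\]
This implies (B2).

In the rescaled variables, $G_j(1)=G_j(R_j^2)-\int_1^{R_j^2}|\vp_j|^2$. The derivatives of order $k$ of the first term are $O(r_j^{k-2}/\kappa)$. By (B2) and interior estimates, $|\nabla^k|\vp_j|^2|\le C\tau^{q-k/2}$ for bounded $x$ and $1\le\tau\le R_j^2$. This proves (B3) for $k>2q+2$.
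\end{proof}

\begin{lemma}\label{compact}
Take a blow-up sequence. After passing to a subsequence and applying linear isometries of $\ell^2$, we have the following convergences:
\begin{itemize}
\item $a_j\,dx\to\mu$ weakly as Radon measures;
\item $\vp_j\to\vp$ and $G_j\to G$ in $C^\infty_{\rm loc}(\R^N\times(0,\infty))$;
\item $y_j\to y$ in $L^1_{\rm loc}(\R^{N+1})$.
\end{itemize}
The limit satisfies $y_\tau+Ly=-\vp\mu$ in $\R^{N+1}$, where $y$ and $\vp$ vanish for $\tau<0$. Moreover,
\begin{equation}\label{limG}
G\ge0,\qquad G(\sigma)\le\int_0^\sigma|\vp|^2d\tau\quad\mu\text{-a.e.},\qquad \int_0^1|\nabla\vp|^2d\tau\in L^1_{\rm loc}(\mu),
\end{equation}
and $\vp\mu\ne0$.
\end{lemma}

\begin{proof}
{\it Step 1: $G_j(1)$ is bounded in $C^\infty_{\rm loc}$.} By (B3), $G_j(1)$ is the sum of a polynomial $\pi_j$ of bounded degree and a sequence bounded in $C^\infty_{\rm loc}$. Suppose that $\|\pi_j\|\to\infty$ along a subsequence. We may assume that $G_j(1)/\|\pi_j\|$ converges to a polynomial $\pi\neq0$.

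Since $G_j(1)\ge0$ on $\{a_j<M_j\}$, (B4) gives $\pi\ge0$. Since $S_j\geq0$, we have $L_jG_j(1)\le|\vp_j(1)|^2$, and hence $L\pi\le0$. Finally,
\[
\int_{B_1}a_jG_j(1)\le\iint_{Q_1}a_j|\vp_j|^2\le1,
\]
so $\pi$ has a zero. The strong maximum principle gives $\pi=0$, a contradiction.

\smallskip
{\it Step 2: Convergence.} Enumerate the vectors $\iint\vp_j\xi$ and $\iint y_j\xi$, for $\xi$ in a countable dense family of test functions. By the Gram--Schmidt process, an isometry of their closed span sends the $k$th vector into the span of the first $k$ coordinate vectors. We may thus assume that each of these vectors converges as $j\to\infty$.

Interior estimates and Step 1 now give the convergence of $\vp_j$ and $G_j$. Both $y_j$ and $(\partial_\tau+L_j)y_j$ are bounded in $L^1_{\rm loc}(\R^{N+1})$. By Duhamel's formula, mollifications approximate $y_j$ in $L^1_{\rm loc}$ uniformly in $j$. So $y_j$ converges as well.

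By Step 1, Lemma \ref{cacc} applies on each $Q_1(x)$, with $v=0$ and with $\e\geq1$ independent of $j$. Thus $a_j|\vp_j|^2$ does not concentrate at $\tau=0$. The equation for $y$ and \eqref{limG} follow from \eqref{sys}, (B4) and \eqref{caccest}.

\smallskip
{\it Step 3: Nondegeneracy.} Suppose that $\vp\mu=0$. Then $\iint_{Q_1}a_j|\vp_j|^2\to0$. By \eqref{limG}, $G=0$ on $\supp\mu\times(0,\infty)$, and $\mu\neq0$ by (B1). Since $G\ge0$ and $G_\tau-LG\ge0$, the strong maximum principle gives $G=0$. Hence $\kappa_j\to0$, and
\[
\iint_{Q_1}|\vp_j|^2\le\int_{B_1}|G_j(1)|+M_j^{-1}\iint_{Q_1}a_j|\vp_j|^2\to0 .
\]
Here we used $M_j\ge1/|B_1|$. Finally, $y$ is a tempered solution of $y_\tau+Ly=0$ in $\R^{N+1}$, and hence a polynomial. It vanishes for $\tau<0$, so $y=0$. These facts contradict (B1).
\end{proof}

\begin{lemma}\label{const}
In Lemma \ref{compact}, suppose that $\nabla\vp=0$ on $\supp\mu\times(0,\infty)$. Then $\vp$ is a constant $v\ne0$, and $\mu$ has a smooth density. If $\mu(x_0)>0$, the rescalings $(x_0,\theta,\mu(x_0),|v|)$ of the sequence satisfy
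\[
\lim_{\theta\to0}\ \limsup_{j\to\infty}\ \cE(v/|v|)=0 .
\]
\end{lemma}

\begin{proof}
In this proof, $P_t$ is the Gaussian semigroup of the limit operator on $\R^N$. By polynomial growth, for a.e.\ $T_1>0$,
\begin{equation}\label{duh}
y(\tau)=P_{T_1-\tau}y(T_1)+\int_\tau^{T_1}P_{s-\tau}(\vp(s)\mu)\,ds .
\end{equation}
The formula $\vp(s)=P_{s-s'}\vp(s')$, $s'=\frac12\operatorname{Re}s$, extends $\vp$ holomorphically to $\operatorname{Re}s>0$. For bounded $s$, it bounds $\vp$ by a polynomial in $|x|$ and $1/\operatorname{Re}s$. Integrating along a segment in \eqref{duh}, we see that $y$ satisfies the assumptions of Lemma \ref{gap} on every ball disjoint from $\supp\mu$. Hence $y=0$ outside $\supp\mu\times\R$.

If $\vp$ is not constant, then some $\nabla\vp(\tau_0)$ is a nonzero analytic function. Its zero set contains $\supp\mu$, which is therefore Lebesgue null. Then $y=0$ a.e., and so $\vp\mu=0$. This contradicts Lemma \ref{compact}. Thus $\vp=v$ is constant, and $v\neq0$ by the same lemma.

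Apply $L$ to \eqref{duh} at $\tau=0$. This gives $\mu v=(P_{T_1}\mu)v+LP_{T_1}y(T_1)$, so $\mu$ is smooth. Consequently $y$ is smooth for $\tau\ge0$, and
\[
y=-\tau\mu(x_0)v+O(\theta^3)\quad\text{in }Q_\theta(x_0).
\]
By \eqref{limG} and $G_\tau=|v|^2$, we have $G=\tau|v|^2$ near $x_0$.

Finally, $\mu$ is bounded below near $x_0$. The bound on $W$ in \eqref{caccest} then shows that $(1+a_j)|\vp_j|^2$ does not concentrate at $\tau=0$ there. So $\iint_{Q_\theta(x_0)}(1+a_j)|\vp_j-v|^2\to0$ for small $\theta$. The upper limit of the excess is therefore $O(\theta)$.
\end{proof}

\begin{lemma}\label{thin}
Consider a blow-up sequence with $M_j\to\infty$, and let $\cG_j$ be the set of regular points of its $j$th term. Then $\limsup_j|\cG_j\cap B_R|>0$ for some $R$.
\end{lemma}

\begin{proof}
Suppose that $|\cG_j\cap B_R|\to0$ for every $R$, and pass to the limit by Lemma \ref{compact}. If $\nabla\vp=0$ on $\supp\mu\times(0,\infty)$, Lemmas \ref{const} and \ref{epsreg} give a fixed ball contained in $\cG_j$ for all large $j$. This is a contradiction. We reduce the general case to this one by a second blow-up.

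We may now choose $x_0$ and $\tau_0$ with $\nabla\vp(x_0,\tau_0)\ne0$, and such that
\[
\liminf_{r\to0}\frac{\mu(B_r(x_0))}{r^N}>0,\qquad \omega(r):=\frac1{\mu(B_r(x_0))}\iint_{Q_r(x_0)}|\nabla\vp|^2d\mu\,d\tau\to0\quad(r\to0).
\]
Indeed, the last two properties hold $\mu$-a.e., by \eqref{limG} and the differentiation theorem for Radon measures. By \eqref{S} and $S_j\ge0$, there are $\kappa,r_0>0$ such that $S_j\ge\kappa$ in $Q_{r_0}(x_0)$ for all large $j$. Form $\Psi_j$ with this $\kappa$ and the center $x_0$.

Fix a large integer $k$. On $[1/k,r_0]$, the functions $\Psi_j(r)/r$ are bounded uniformly in $j$. On the other hand, $\Psi_j\ge\kappa\alpha_j^3$ shows that $\liminf_j\Psi_j(r)/r\to\infty$ as $r\to0$. We can therefore choose $r'_k>0$ such that, for large $j$, the maximum of $\Psi_j(r)/r$ on $[r'_k,r_0]$ is attained at some $r_{j,k}\le1/k$. Along a subsequence, $r_{j,k}\to r_k\in[r'_k,1/k]$.

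Rescale the $j$th solution at the radius $r_{j,k}$ as in Lemma \ref{resc}, with $q_0=1$. Mark the result with a hat. Let $j\to\infty$ with $k$ fixed. Then $\hat M\to\infty$, and the measure of the regular set tends to zero. For $3R<kr_0$ and $\sigma>0$, the bounds $\nu^2\ge\kappa$ and (B2) also give
\[
\limsup_{j\to\infty}\int_\sigma^{R^2}\!\!\int_{B_R}\hat a|\nabla\hat\vp|^2\le\kappa^{-1}\omega(2Rr_k)\limsup_{j\to\infty}\int_{B_{3R}}\hat a\le C(R)\,\omega(2Rr_k).
\]

Now let $k\to\infty$, and choose $j=j(k)$ sufficiently large. By Lemma \ref{resc} we obtain a blow-up sequence with $\hat M\to\infty$, whose regular sets tend locally to zero in measure. Its limit satisfies $\nabla\hat\vp=0$ on $\supp\hat\mu\times(0,\infty)$. This was excluded at the beginning of the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Let $\cG$ be the set of regular points, and let $\cB$ be the largest open set on which $a=1$ a.e. Then (i) holds, and (ii) holds on $\cG$.

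On $\cB$, put $Z(\tau)=\int_\tau^T\vp$. Then $(\partial_\tau+L)(y-\frac12Z)=-\frac12\vp(T)$, so $y-\frac12Z$ is smooth up to $\tau=0$. Since $y(0)=0$, both $Z(0)$ and $\vp(0)=\vp(T)-LZ(0)$ are smooth. This proves (ii).

By Lemma \ref{zero}, almost every point has a neighborhood in which $S\ge|\vp(T)|^2\ge\kappa>0$. We consider only such points $x_*$, and we fix a small radius $r_0$.

\smallskip
{\it Step 1: Almost every point of $\{0<a<1\}$ is regular.} By Lemma \ref{cacc} with $v=0$, the function $a|\nabla\vp|^2$ is locally integrable up to $\tau=0$. Thus almost every $x_*\in\{0<a<1\}$ is a Lebesgue point of $a$ at which
\[
r^{-N}\iint_{Q_r(x_*)}a|\nabla\vp|^2\to0 .
\]
At such a point $\Psi(r)/r\to\infty$. So \eqref{record} holds with $q_0=1$ along some sequence $r_j\to0$. The rescaled densities converge in $L^1_{\rm loc}$ to a constant $\mu$, with $M_j/\mu\to1/a(x_*)>1$. In particular (B4) holds. Since $\nu_j^2\ge\kappa$, the limit has $\nabla\vp=0$. Lemmas \ref{const} and \ref{epsreg}, applied at the origin, give $x_*\in\cG$.

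\smallskip
{\it Step 2: Proof of {\rm(iv)}.} Let $x_*$ be a density point of $\{a=0\}$, so that $\alpha(r)\to0$. Suppose that $\alpha(r)\ge r^k$ for some $k$, along a sequence of radii tending to zero. Then $r^{-3k-1}\Psi(r)$ is unbounded. So \eqref{record} holds with $q_0=3k+1$ along some sequence $r_j\to0$. We obtain a blow-up sequence centered at $x_*$, with $M_j\to\infty$. By Lemma \ref{thin}, $\cG$ has positive upper density at $x_*$. This is impossible, since $a>0$ on $\cG$.

\smallskip
{\it Step 3: The points of Step 2 lie in the closure of $\cG$.} We now display the center in $\Psi$. By Step 2 and the bound $\Theta(r)\le Cr^{-3N-8}$, we have $\Psi(x_*,r)\le Cr$. By Corollary \ref{full}, there are Lebesgue points $x_j\to x_*$ of $a$ with $a(x_j)>0$. For $|x_j-x_*|\le r\le r_0$,
\[
\Psi(x_j,r)\le C\Psi(x_*,2r)\le C_1r .
\]
However, $\Psi(x_j,r)/r\to\infty$ as $r\to0$. Let $r_j$ be the largest $r\le r_0$ with $\Psi(x_j,r)=2C_1r$. Then $r_j<|x_j-x_*|$, and \eqref{record} holds with $q_0=1$. Moreover $\kappa\alpha_j(r_j)^3\le2C_1r_j\to0$, so $M_j\to\infty$. Lemma \ref{thin} produces regular points arbitrarily close to $x_*$.

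\smallskip
Consider any ball not contained in $\cB$. It meets $\{0<a<1\}$ or $\{a=0\}$ in a set of positive measure. By Step 1 or Step 3, it meets $\cG$. Hence $\Sigma$ is nowhere dense, and $\cG\ne\emptyset$ because $m<1$. The rest of (iii) is Step 1. \hfill$\square$

\begin{remark}\label{sing}
The set $\Sigma$ can contain a hypersurface. In case (S), suppose that $\Om$ and $\cA$ are invariant under $x_1\mapsto-x_1$ and that $z_0$ is odd. By concavity there is an even optimal density $a$. The kernel of $\Gamma_a-\Lambda^*C_T$ is one-dimensional: an element $\psi$ of it with $\Pi\psi(T)=0$ has $a\psi=0$, and so vanishes by Lemma \ref{zero}. It follows that $\vp$ is odd, and $\Phi=0$ on $\{x_1=0\}$. For any optimal density, $\Phi$ is continuous and at least $c>0$ on $\cG\cup\cB$. Hence $\Om\cap\{x_1=0\}\subset\Sigma$.
\end{remark}

\section{Application to short control times and to classical actuators}\label{S4}

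\subsection{Short control times}

\begin{theorem}\label{T2}
Assume \eqref{H} and fix $0<m<1$. For each $T>0$, let $a_T$ be any optimal density for {\rm(W)}, and let $\cG_T$ be its set of regular points. For a compact set $F\subset\Om$ and $\eta>0$, put
\[
F_T=F\setminus\{x\in\cG_T:\ |a_T(x)-m|\le\eta\}.
\]
Then $|F_T|=O(T)$ as $T\to0$. In particular $a_T\to m$ in $L^1(\Om)$. If $N\le2$, then $F_T$ is empty for all sufficiently small $T$.
\end{theorem}

\begin{proof}
Write $a=a_T$ and $\lambda=\Lambda^*/T\ge m$. For $\xi\in C_0^\infty(\Om)$ let $\mathcal C(\xi)=\int|\xi L\xi|$. Then $\int A\nabla\xi\cdot\nabla\xi\le\mathcal C(\xi)$ and $\int|L\xi^2|\le4\mathcal C(\xi)$. Below, the constants $C$ are independent of $\xi$, whereas $O(\cdot)$ and $o(\cdot)$ may depend on it.

\smallskip
{\it Step 1: Global bounds.} Test \eqref{Lambda} with $e^{-\tau\cA}\xi=\xi+\tau L\xi+O(\tau^2)$. This shows that $\lambda$ is bounded and that
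\begin{equation}\label{pos}
\int(a-\lambda)\xi^2\ge-CT\,\mathcal C(\xi)-O(T^2).
\end{equation}
Taking $\xi$ close to $1$ in $L^2(\Om)$, we find $\lambda\to m$. By \eqref{bath} and $\int\Phi\ge T$,
\[
\min(m,1-m)\int|\Phi-c|\le\int(a-m)(\Phi-c)=\lambda T-m\int\Phi\le(\lambda-m)T .
\]
Hence $\int\Phi=T+o(T)$, \ $\int|\Phi-c|=o(T)$, \ and $c/T\to1/|\Om|$.

The function $w=y+\lambda\tau\vp$ satisfies
\begin{equation}\label{w}
w_\tau-\cA w=-(a-\lambda)\vp+2\lambda\tau\vp_\tau,\qquad w(0)=w(T)=0 .
\end{equation}
By the spectral theorem, the right side is $O(\sqrt T)$ in $L^2(Q)$. So are $w_\tau$ and $Lw$, by maximal regularity. In particular $\|w(\tau)\|^2\le C\tau T$. Interpolation gives $\iint\xi^2|\nabla w|^2=O(T^2)$.

\smallskip
{\it Step 2: Local bounds.} Multiply \eqref{w} by $\xi^2\vp$, and use $\partial_\tau|\vp|^2=L|\vp|^2-2A\nabla\vp\cdot\nabla\vp$. We obtain
\begin{multline*}
\int\xi^2(a-\lambda)(\Phi-c)+2\lambda\iint\xi^2\tau A\nabla\vp\cdot\nabla\vp\\
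=-c\int\xi^2(a-\lambda)+\lambda\iint\tau(L\xi^2)|\vp|^2-\iint w\cdot[L,\xi^2]\vp .
\end{multline*}
Let
\[
E_\xi=\int\xi^2|\Phi-c|+\iint\xi^2\tau A\nabla\vp\cdot\nabla\vp,\qquad Q'=\supp\xi\times(0,T).
\]
By \eqref{bath}, \eqref{pos}, Step 1 and Young's inequality,
\begin{equation}\label{Exi}
E_\xi\le CT^2\mathcal C(\xi)+o(T^2)+O\Big(\iint_{Q'}\frac{|w|^2}\tau+\sqrt T\,\|w\|_{L^2(Q')}\Big).
\end{equation}
So $E_\xi=O(T^2)$ for every $\xi$.

Next, multiply $\vp_\tau=L\vp$ by $\xi^2\tau^2\vp_\tau$. Use the last bound with a larger cutoff, together with Hardy's inequality in $\tau$. This gives
\begin{equation}\label{hardy}
\iint\xi^2\big(\tau^2|\vp_\tau|^2+|\vp-\vp(T)|^2\big)+T^2\int\xi^2A\nabla\vp(T)\cdot\nabla\vp(T)\le CE_\xi+O(T^3).
\end{equation}

We now improve the bound on $w$. We have $(\partial_\tau-\cA)(\xi w)=-h_0+h$, where $h_0=\xi(a-\lambda)\vp(T)$ does not depend on $\tau$, and
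\[
h=-\xi(a-\lambda)(\vp-\vp(T))+2\lambda\xi\tau\vp_\tau+[L,\xi]w .
\]
Since $w(0)=w(T)=0$, Duhamel's formula gives $\|\int_0^Te^{-s\cA}h_0\,ds\|\le\int_0^T\|h\|$. By the spectral theorem, the same bound holds for $\int_0^{T-\tau}e^{-s\cA}h_0\,ds$. Therefore
\begin{equation}\label{wloc}
\sup_\tau\|\xi w(\tau)\|^2\le4T\|h\|^2_{L^2(Q)} .
\end{equation}
The right side is $O(T^3)$ for every $\xi$. Combining this with Step 1, we get
\[
\iint_{Q'}|w|^2=O(T^4),\qquad\iint_{Q'}\frac{|w|^2}\tau=O\Big(T^3\log\frac1T\Big),\qquad\iint_{Q'}|\nabla w|^2=O(T^{5/2}).
\]
We return to \eqref{Exi}--\eqref{wloc} with these improved bounds. The result is
\begin{equation}\label{final}
\int\xi^2e_T\le CT\,\mathcal C(\xi)+o(T),
\end{equation}
where
\[
e_T=\frac{|\Phi-c|}T+TA\nabla\vp(T)\cdot\nabla\vp(T)+\frac1T\int_0^T\Big(|\vp-\vp(T)|^2+\frac{|w|^2}{T^2}\Big)d\tau .
\]

{\it Step 3: Conclusion.} For $x\in F$, let $\bar e(x)$ and $v$ be the averages of $e_T$ and $\vp(T)$ over $B_{\sqrt T}(x)$. Suppose that $\bar e(x)$ is small. By Poincar\'e's inequality, the mean of $|\vp-v|^2$ over $Q_{\sqrt T}(x)$ is at most $C_F\bar e(x)$. Hence $\big||v|^2-c/T\big|\le C_F\bar e(x)^{1/2}$.

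We have $G(T)=c$ and $y+\lambda\tau v=w-\lambda\tau(\vp-v)$. So the rescaling $(x,\sqrt T,\lambda,|v|)$ has excess at most $C_F\bar e(x)^{1/2}$. Its upper bound is $M=1/\lambda$, which tends to $1/m>1$. By Lemma \ref{epsreg}, there is $\eta'>0$ such that $F_T\subset\{\bar e>\eta'\}$ for all small $T$. Taking $\xi=1$ near $F$ in \eqref{final}, we obtain $|F_T|=O(T)$.

If $\xi=1$ on $B_{\sqrt T}(x)$, then \eqref{final} also gives
\[
\bar e(x)\le CT^{1-N/2}\big(\mathcal C(\xi)+o(1)\big).
\]
This settles the case $N=1$.

Let $N=2$ and $x_0\in F$. Use affine coordinates in which $x_0=0$ and $A(0)=I$. Put $\xi_k=\chi(k^{-1}\log(1/|x|))$, where $\chi$ is smooth, $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. On the annulus $e^{-2k}\le|x|\le e^{-k}$,
\[
|L\xi_k|\le C\big(k^{-2}|x|^{-2}+k^{-1}|x|^{-1}\big),
\]
and $L\xi_k=0$ elsewhere. Thus $\mathcal C(\xi_k)\to0$. For a sufficiently large fixed $k$, it follows that $\bar e\le\eta'$ in a fixed neighborhood of $x_0$ for all small $T$. A finite covering of $F$ completes the proof.
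\end{proof}

\subsection{Approximation by shapes}

We finally check that the optimal densities are the objects to which optimized shapes converge.

\begin{corollary}
Under the assumptions of Theorem \ref{T1}, the supremum of $\Lambda(\chi_\omega)$ over measurable sets with $|\omega|=m|\Om|$ equals $\Lambda^*$. Every weak-star limit of a maximizing sequence is an optimal density, and so has the structure described in Theorem \ref{T1}. In particular, the supremum is not attained.
\end{corollary}

\begin{proof}
Only the first assertion needs proof. Let $a$ be optimal, and let $\Om'\Subset\Om$ be open, with $|\Om\setminus\Om'|$ small. Set $\tilde a=1$ outside $\Om'$ and $\tilde a=ta$ in $\Om'$. Here $t\le1$ is chosen so that $\tilde a\in\cU$, and it is close to $1$. Choose sets $\omega_k\supset\Om\setminus\Om'$ of measure $m|\Om|$, with $\chi_{\omega_k}\to\tilde a$ weak-star.

The operator is uniformly elliptic on a smooth domain lying between $\Om'$ and $\Om$. Apply the classical Carleman estimate \cite{FI} there to a cutoff of $\psi\in\cH$. Together with the local energy inequality, it gives
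\[
\|\psi(s)\|^2\le C_s\int_0^s\int_{\Om\setminus\Om'}\psi^2\qquad(0<s\le T).
\]
By \eqref{H}, almost minimizers for $\Lambda(\chi_{\omega_k})$ therefore converge, along a subsequence, in $C([s,T];L^2(\Om))$ for every $s>0$. Their limit $\psi$ satisfies $\|\Pi\psi(T)\|=1$. Testing $\Lambda(\tilde a)$ with $\psi(\cdot+s)$ and letting $s\to0$, we obtain
\[
\liminf_k\Lambda(\chi_{\omega_k})\ge\iint_Q\tilde a\psi^2\ge\Lambda(\tilde a)\ge t\Lambda^* .\qedhere
\]
\end{proof}

\section{Concluding Remarks}\label{S5}

Lemma \ref{epsreg} is an interior statement, and its constants do not deteriorate when the density is small. This is why one argument covers both uniformly parabolic and boundary-degenerate equations. We have used the smoothness of $A$ inside $\Om$, so matrices that are only $C^1$, as allowed in \cite{GYZ}, are not covered.

Two questions remain open. The first is whether the singular set $\Sigma$ always has measure zero. Remark \ref{sing} shows that its dimension can be at least $N-1$. By Theorem \ref{T1}(iv), a strong unique continuation property for optimal densities would at least give $a>0$ a.e. The second is whether the locally uniform convergence in Theorem \ref{T2} persists for $N\ge3$.

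\begin{thebibliography}{99}

\bibitem{Alabau} F. Alabau-Boussouira, P. Cannarsa and G. Fragnelli, Carleman estimates for degenerate parabolic operators with applications to null controllability, \emph{J. Evol. Equ.} 6 (2006), 161--204.

\bibitem{Aronszajn} N. Aronszajn, A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order, \emph{J. Math. Pures Appl.} 36 (1957), 235--249.

\bibitem{CMV} P. Cannarsa, P. Martinez and J. Vancostenoble, Global Carleman estimates for degenerate parabolic operators with applications, \emph{Mem. Amer. Math. Soc.} 239 (2016), no. 1133.

\bibitem{Davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{Evans} L. C. Evans, Quasiconvexity and partial regularity in the calculus of variations, \emph{Arch. Ration. Mech. Anal.} 95 (1986), 227--252.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

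\bibitem{Giaquinta} M. Giaquinta, \emph{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}, Princeton University Press, 1983.

\bibitem{GG} M. Giaquinta and E. Giusti, On the regularity of the minima of variational integrals, \emph{Acta Math.} 148 (1982), 31--46.

\bibitem{GXY} B.-Z. Guo, Y. Xu and D.-H. Yang, Optimal actuator location of minimum norm controls for heat equation with general controlled domain, \emph{J. Differential Equations} 261 (2016), 3588--3614.

\bibitem{GY} B.-Z. Guo and D.-H. Yang, Optimal actuator location for time and norm optimal control of null controllable heat equation, \emph{Math. Control Signals Systems} 27 (2015), 23--48.

\bibitem{GYZ} B.-Z. Guo, D.-H. Yang and J. Zhong, A shape design approximation for degenerate partial differential equations and its application, arXiv:2605.02783.

\bibitem{LWY} Y. Liu, W. Wu and D. Yang, Optimal actuator location of the norm optimal controls for degenerate parabolic equations, arXiv:2308.08748.

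\bibitem{MPT} I. Mazari-Fouquer, Y. Privat and E. Tr\'elat, Large-time optimal observation domain for linear parabolic systems, arXiv:2402.03980.

\bibitem{MiZ} S. Micu and E. Zuazua, Regularity issues for the null-controllability of the linear 1-d heat equation, \emph{Systems Control Lett.} 60 (2011), 406--413.

\bibitem{MP} A. M\"unch and F. Periago, Optimal distribution of the internal null control for the one-dimensional heat equation, \emph{J. Differential Equations} 250 (2011), 95--111.

\bibitem{MuZ} A. M\"unch and E. Zuazua, Numerical approximation of null controls for the heat equation: ill-posedness and remedies, \emph{Inverse Problems} 26 (2010), 085018.

\bibitem{Nadirashvili} N. Nadirashvili, Berger's isoperimetric problem and minimal immersions of surfaces, \emph{Geom. Funct. Anal.} 6 (1996), 877--897.

\bibitem{PTZ} Y. Privat, E. Tr\'elat and E. Zuazua, Optimal shape and location of sensors for parabolic equations with random initial data, \emph{Arch. Ration. Mech. Anal.} 216 (2015), 921--981.

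\bibitem{Sion} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958), 171--176.

\bibitem{Taylor} M. E. Taylor, \emph{Pseudodifferential Operators}, Princeton University Press, 1981.

\bibitem{YZ} D. Yang and J. Zhong, Observability inequality of backward stochastic heat equations for measurable sets and its applications, \emph{SIAM J. Control Optim.} 54 (2016), 1157--1175.

\end{thebibliography}

\end{document}
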